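# Which Noise Makes Fat-Shattering Characterize Learnability?

Claude

*Autonomous unpublished manuscript*

Bartlett, Long, and Williamson proved that, under smooth and light-tailed observation noise, a class of real-valued functions is learnable exactly when its fat-shattering function is finite, and learnable from polynomially many examples exactly when that function is polynomially bounded. We replace their assumptions on the noise by necessary and sufficient conditions. For an arbitrary noise distribution, the first equivalence holds if and only if the distribution has a density. The second holds if and only if the logarithm of the locally normalized density has a finite moment of some positive order. We also give exact conditions when the noise is an unknown member of a class, assuming only a dominating measure for the first equivalence and an integrable envelope for the second. Finally, for noise of bounded variance and fat-shattering dimension $d$ at scale $\gamma$, we show that error $\gamma+\alpha$, where $\alpha\le\gamma$, is attainable from $O(d\ln^3(2\gamma/\alpha)/(\gamma\alpha))$ examples. This is optimal apart from the logarithmic factor.

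## 1. INTRODUCTION

A single exact value of a real function can carry unlimited information, enough to name the function. For this reason, the classes that can be learned from random examples depend on how the examples are corrupted. The fat-shattering function of Kearns and Schapire [14] governs uniform convergence, as Alon, Ben-David, Cesa-Bianchi, and Haussler showed [2]. Noise-free learning is governed by a different quantity, identified by Attias, Hanneke, Kalavasis, Karbasi, and Velegkas [5]. Bartlett, Long, and Williamson [8, Theorem 3] showed that suitable additive noise restores the role of fat-shattering. Their noise has mean zero, finite variance, and a density of bounded variation. They also assume bounded support to characterize learnability, and symmetry with exponential tails to characterize small-sample learnability. They asked whether weaker noise models would do.

Here we determine what the two characterizations require. There are two conditions, each concerning only distributions on the line. The first says that a slightly perturbed constant can be estimated from noisy observations. It holds exactly when every class with a finite fat-shattering function is learnable. The second limits the mass that the noise places on high peaks of its density, and it makes a finite fat-shattering function necessary. Polynomial versions of the two conditions play the same roles for small samples. For a single known distribution the first condition is automatic, so no assumption of symmetry, continuity of the density, or finite mean is needed.

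We also sharpen the sample bounds of [8]. The lower bound there uses the fat-shattering function at scale $65\varepsilon$. The upper bound uses a scale of order $\varepsilon^2$ and has a factor $\varepsilon^{-4}$. Our bounds use scales arbitrarily close to $\varepsilon$, and the factor becomes $\varepsilon^{-2}$, with no logarithm of $1/\varepsilon$.

Much has been proved since [8] about scales and rates. Mendelson and Vershynin [17] gave dimension-free entropy bounds. Bartlett and Long [7], Long [16], and Aiyer, Mansour, Moran, Shao, and Waknine [1] established the best scales for agnostic learning and uniform convergence. Alon, Hanneke, Moran, and Waknine [4] recently obtained the best rate and scale for uniform convergence together. Those theorems control risks rather than the distance to a target observed in noise. Their covers can be used for our problem, but a direct application leaves logarithms of $1/\varepsilon$.

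In statistics, Yang and Barron [21] and Zhao and Yang [23] derive minimax rates from metric entropy for regular noise densities. Han and Wellner [11], Baraud and Maillard [6], and Li and Neykov [15] treat heavy tails under moment conditions. It is therefore well understood that upper bounds do not need light tails. These works do not identify the noise for which the characterizations are true, which is our main contribution.

Section 2 states the conditions and the main theorem. Sections 3 and 4 prove lower and upper bounds, which show that the conditions suffice. Section 5 shows that they are necessary, and Section 6 examines the sharpness of the bounds.

## 2. DEFINITIONS AND MAIN RESULT

We write $\log$ and $\ln$ for the binary and natural logarithms, and $u_+=\max(u,0)$. We use Hoeffding's inequality and the Chernoff bounds
$$\Pr(Y\le np/2)\le e^{-np/8},\qquad \Pr(Y\ge 2np)\le e^{-np/3}$$
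for a binomial variable $Y$ with parameters $n,p$.

### Classes of Noise Distributions

A **noise class** is any nonempty set $\mathscr D$ of distributions on $\mathbb R$. It is **dominated** if all its members are absolutely continuous with respect to one finite measure $\mu$. Countable classes and arbitrary classes of densities are dominated. It is **enveloped** if there is a finite measure $\mu$ with $D\le\mu$ for all $D\in\mathscr D$. Finite classes are enveloped.

Let $I(y)=[\lfloor y\rfloor,\lfloor y\rfloor+1)$. For a finite measure $D$, let $S_D$ be a Borel set of Lebesgue measure zero that carries its singular part. Let $p_D$ be a finite-valued density of its absolutely continuous part, chosen to vanish wherever $D(I(y))=0$.

**DEFINITION 1.** Put $L_D(y)=\infty$ for $y\in S_D$, and otherwise
$$L_D(y)=\ln\max\left\{1,\frac{p_D(y)}{D(I(y))}\right\},$$
with $0/0=0$. The **peak functions** of a distribution $D$ and of a noise class $\mathscr D$ are
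$$\pi_D(\tau)=D\{L_D>\tau\},\qquad \pi_{\mathscr D}(\tau)=\inf_{D\in\mathscr D}\pi_D(\tau).$$

As $\tau\to\infty$, $\pi_{\mathscr D}(\tau)$ decreases to $\inf_{D\in\mathscr D}D(S_D)$.

**DEFINITION 2.** A noise class $\mathscr D$ is **locatable** if, for each $0<\varepsilon<1$, there are $k\in\mathbb N$ and a possibly randomized map $T:\mathbb R^k\to\mathbb R$ with the following property. For all $D\in\mathscr D$, all $t\in[0,1]$, and all distributions $\nu$ on $[0,1]\cap[t-1/k,t+1/k]$, if $y_1,\dots,y_k$ are independent with distribution $\nu*D$, then
$$\Pr(|T(y_1,\dots,y_k)-t|>\varepsilon)\le 1/8.$$
It is **polynomially locatable** if $k$ can be bounded by a polynomial in $1/\varepsilon$.

If $k$ has this property, so does every larger integer.

**EXAMPLE (Bounded variance).** Suppose every member of $\mathscr D$ has mean zero and variance at most $\sigma^2$. The sample mean has bias at most $1/k$ and variance at most $(1+\sigma^2)/k$. Hence $\mathscr D$ is polynomially locatable.

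**EXAMPLE (No moments).** Let $\phi_D$ be the characteristic function of $D$. Suppose that for some $\omega\in(0,1]$ the numbers $\phi_D(\omega)$, $D\in\mathscr D$, have a common argument and modulus at least $1/2$. By Chebyshev's inequality, with probability at least $8/9$ the average of the $e^{i\omega y_j}$ is within $1/k+3/\sqrt k$ of $\phi_D(\omega)e^{i\omega t}$. Its argument then determines $t$ to within $O(1/(\omega\sqrt k))$. Thus every class consisting of one distribution is polynomially locatable, and so is every tight class of symmetric distributions.

### The Learning Problem

Let $F$ be a class of functions from a set $X$ to $[0,1]$. As in [8], all function classes are assumed to be permissible, which is a mild measurability condition, and computation is disregarded. An example is a pair $(x,f(x)+\eta)$, where $f\in F$, and $x\sim P$ and $\eta\sim D$ are independent. The error of $h:X\to[0,1]$ is
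$$\mathbf{er}_{P,f}(h)=\int|h-f|\,dP.$$

**DEFINITION 3.** A possibly randomized algorithm **$(\varepsilon,\delta)$-learns $F$ from $m$ examples with noise $\mathscr D$** if, for all $P$, $f\in F$, and $D\in\mathscr D$, its output on $m$ independent examples has error at least $\varepsilon$ with probability less than $\delta$. The class $F$ is **learnable** with noise $\mathscr D$ if this is possible for all $0<\varepsilon,\delta<1$. It is **small-sample learnable** if $m$ can be bounded by a polynomial in $1/\varepsilon$ and $1/\delta$.

Points $x_1,\dots,x_d$ are **$\gamma$-shattered** by $F$ if there are $r_1,\dots,r_d$ such that, for every $b\in\{-1,1\}^d$, some $f_b\in F$ satisfies $b_j(f_b(x_j)-r_j)\ge\gamma$ for all $j$. The supremum of such $d$ is $\operatorname{fat}_F(\gamma)$.

Consider the following two statements about a noise class $\mathscr D$.

**(A)** For all $X$ and $F$, the class $F$ is learnable with noise $\mathscr D$ if and only if $\operatorname{fat}_F(\gamma)<\infty$ for every $\gamma>0$.

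**(B)** For all $X$ and $F$, the class $F$ is small-sample learnable with noise $\mathscr D$ if and only if $\operatorname{fat}_F(\gamma)$ is bounded by a polynomial in $1/\gamma$.

**THEOREM 4.** *Let $\mathscr D$ be a noise class.*

(a) *If $\mathscr D$ is dominated, then* (A) *holds if and only if $\mathscr D$ is locatable and $\pi_{\mathscr D}(\tau)\to0$ as $\tau\to\infty$.*

(b) *If $\mathscr D$ is enveloped, then* (B) *holds if and only if $\mathscr D$ is polynomially locatable and $\pi_{\mathscr D}(\tau)=O(\tau^{-c})$ for some $c>0$.*

*In both parts, the sufficiency of the conditions and the necessity of the locatability condition hold for every noise class.*

By the second example above, this settles the case of a single distribution completely.

**COROLLARY 5.** *Let $D$ be any distribution on $\mathbb R$, and let $\mathscr D=\{D\}$. Then* (A) *holds if and only if $D$ is absolutely continuous, and* (B) *holds if and only if $\int L_D^c\,dD<\infty$ for some $c>0$.*

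In the model of [8], the sample size may also depend on the standard deviation $\sigma$ of the noise, polynomially in the small-sample case, and one algorithm must serve for all $\varepsilon,\delta,\sigma$. The next corollary, proved in Section 4.3, is stated in that model. It contains Theorem 3 of [8], because a density of bounded variation is bounded.

**COROLLARY 6.** *Let $\mathscr D$ be any class of distributions with mean zero and finite variance. If at least one member has a density, then* (A) *holds in the model of* [8]. *If at least one member has a density $p$ with $\int p\,(\ln p)_+^c<\infty$ for some $c>0$, then* (B) *holds in that model.*

## 3. LOWER BOUND

The argument of [8] quantizes the observations, which requires control of the variation of the density. We instead change measure, as in converse theorems for channel coding (see Verdú and Han [18]).

**THEOREM 7.** *Let $D$ be any distribution, $0<\theta<1$, and $d\in\mathbb N$, and suppose that $\operatorname{fat}_F(\gamma)\ge d\ge8/\theta^2$. If an algorithm $((1-\theta)\gamma,1/2)$-learns $F$ from $m$ examples with noise $\{D\}$, then*
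$$m\ge\frac{\theta^2d}{12\int\min\{d,1+L_D\}\,dD}.$$

*Proof.* Let $P$ be uniform on $\gamma$-shattered points $x_1,\dots,x_d$, and take the target $f_b$ with $b$ uniform on $\{-1,1\}^d$. Put $\tau=\theta^2d/4\ge2$.

Fix a function $h$, and let $u_j$ be the point of $[-1,1]$ nearest to $(h(x_j)-r_j)/\gamma$. Then $|h(x_j)-f_b(x_j)|\ge\gamma(1-b_ju_j)$, so Hoeffding's inequality gives
$$\Pr_b\big(\mathbf{er}_{P,f_b}(h)<(1-\theta)\gamma\big)\le\Pr_b\Big(\sum_jb_ju_j>\theta d\Big)\le e^{-2\tau}.\tag{1}$$

The function $q(y)=\frac12\big(D(I(y))+D(I(y-1))\big)$ is a probability density. Suppose the labels were drawn from $q$, independently of everything else. The output would then be independent of $b$, so by (1) the algorithm would succeed with probability at most $e^{-2\tau}$.

If $y=t+\eta$ with $t\in[0,1]$, then $I(\eta)$ is $I(y)$ or $I(y-1)$. Hence, for $\eta\notin S_D$,
$$p_D(\eta)\le e^{L_D(\eta)}D(I(\eta))\le e^{1+L_D(\eta)}q(y).$$
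Let $E$ be the event that $\sum_{i=1}^m(1+L_D(\eta_i))\le\tau$. On $E$, no $\eta_i$ lies in $S_D$. Given $b$ and the inputs, the law of the true labels restricted to $E$ therefore has density at most $e^\tau\prod_iq(y_i)$. It follows that $E$ occurs and the algorithm succeeds with probability at most $e^\tau e^{-2\tau}\le e^{-2}$.

Outside $E$, we have $\sum_i\min\{\tau,1+L_D(\eta_i)\}\ge\tau$. Markov's inequality now gives
$$\frac12\le e^{-2}+\frac m\tau\int\min\{\tau,1+L_D\}\,dD.$$
The theorem follows, since $1/2-e^{-2}>1/3$ and $\tau\le d$. ∎

The integral in Theorem 7 is at most $2\sqrt d+d\,\pi_D(\sqrt d)$. Take $\theta=1/2$ and optimize over $D\in\mathscr D$. If $\operatorname{fat}_F(\gamma)\ge d\ge32$, then $(\gamma/2,1/2)$-learning with noise $\mathscr D$ requires
$$m\ge\frac1{48\big(2/\sqrt d+\pi_{\mathscr D}(\sqrt d)\big)}.\tag{2}$$

If $\pi_{\mathscr D}\to0$, the right side tends to infinity with $d$, so every learnable class has a finite fat-shattering function. If $\pi_{\mathscr D}(\tau)=O(\tau^{-c})$, where we may take $c\le1$, then (2) gives $d=O(m^{2/c})$. In that case every small-sample learnable class has a polynomially bounded fat-shattering function.

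## 4. UPPER BOUND

Both algorithms of this section use unlabelled points to build a finite list of candidates, and then use labels to choose among the candidates or combine them. This division is familiar; see Hopkins, Kane, Lovett, and Mahajan [13]. With $P$ and $f$ understood, write
$$\Delta_a(h)=\int(|f-h|-a)_+\,dP.$$

### 4.1. Covers from Unlabelled Points

A **partial class** is a set $H$ of maps from $X$ to $\{-1,1,*\}$, where $*$ means undefined. Its VC dimension is the largest size of a set on which it realizes every pattern of signs. We need the one-inclusion bound of Haussler, Littlestone, and Warmuth, in its form for partial classes.

**THEOREM 8 [12, 7, 3].** *Let $H$ be a partial class of VC dimension at most $d$. There is a randomized prediction rule with the following property. Let $c\in H$, and let $Q$ be a distribution on finitely many points at which $c$ is defined. Given $n$ independent points from $Q$ labelled by $c$, the rule mispredicts $c$ at a further independent point with probability at most $d/(n+1)$.*

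The rule depends only on the sign patterns that $H$ realizes on the $n+1$ points. For permissible $F$, the constructions below are therefore universally measurable.

The next lemma uses known ideas. Boosting the one-inclusion rule appears in [3], and successive bisection by partial classes appears in [1], following [16]. Covers with the same cubic logarithm are constructed in [4]. We need a version that works for unknown $P$ and is localized around a preliminary estimate $h$.

**LEMMA 9.** *Let $d,J\in\mathbb N$, $\operatorname{fat}_F(\gamma)\le d$, $w>0$, and $h:X\to[0,1]$. From $n=4096\,dJ^32^J$ independent points drawn from $P$, one can construct a set $G$ of $[0,1]$-valued functions, with $\ln|G|\le768\,dJ^3$, that has the following property. For each $f\in F$, with probability at least $1-e^{-dJ}$, some $g\in G$ satisfies*
$$\Delta_\gamma(g)\le\Delta_w(h)+9w2^{-J}.$$

*Proof.* For $g:X\to\mathbb R$ and $f\in F$, let $c_{f,g}$ equal $\operatorname{sgn}(f-g)$ where $|f-g|\ge\gamma$, and $*$ elsewhere. The partial class $H_g=\{c_{f,g}:f\in F\}$ has VC dimension at most $d$.

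A *block* is a multiset of $4d$ elements of $\{1,\dots,n\}\times\{-1,1\}$. It specifies $4d$ labelled sample points. For a block $U$, let $\varphi_{g,U}(x)\in[-1,1]$ be the expected prediction at $x$ of the rule for $H_g$, trained on these points in random order. On inconsistent data the rule may predict $1$.

A *description* consists of $J$ lists, each of $16J$ blocks. It defines functions $g_0=h$ and
$$g_j=g_{j-1}+w2^{-j}s_j,\qquad s_j=\operatorname{sgn}\sum_{U\text{ in list }j}\varphi_{g_{j-1},U},$$
where $\operatorname{sgn}0=1$. Let $G$ consist of the functions $g_J$, clipped to $[0,1]$. The number of descriptions is at most
$$\binom{2n+4d-1}{4d}^{16J^2}\le\left(\frac{3en}{4d}\right)^{64dJ^2}\le e^{768dJ^3}.$$

Fix $f$. Call $x$ *bad* for a description if, for some $j$, the value $c_{f,g_{j-1}}(x)$ is defined and differs from $s_j(x)$.

We first find a description with at most $n2^{-J}$ bad sample points. Suppose $g=g_{j-1}$ has been chosen. By Theorem 8, for each distribution $Q$ on the sample points at which $c_{f,g}$ is defined, some block satisfies $\int c_{f,g}\varphi_{g,U}\,dQ\ge1/2$. By the minimax theorem, there is a distribution on blocks with $\mathbf E_U[c_{f,g}(x)\varphi_{g,U}(x)]\ge1/2$ at every such point. Draw $16J$ blocks independently from it. By Hoeffding's inequality, $s_j$ is wrong at any one of these points with probability at most $e^{-2J}$. Some list therefore makes at most $ne^{-2J}$ mistakes. Choosing the lists in turn leaves at most $nJe^{-2J}\le n2^{-J}$ bad sample points.

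Next fix any description. It mentions at most $64dJ^2\le n/2$ indices. Given the corresponding points, its bad set is fixed and the other points are independent. If the bad set has probability more than $4\cdot2^{-J}$, the chance that it contains at most $n2^{-J}$ sample points is at most $\exp(-n2^{-J}/4)=e^{-1024dJ^3}$. Take a union bound over descriptions. With probability at least $1-e^{-dJ}$, the description found above has a bad set of probability at most $4\cdot2^{-J}$.

Finally, let $e(x)=(|f(x)-h(x)|-w)_+$. At a point that is not bad, we claim that
$$|f-g_j|\le\gamma+w2^{-j}+e.$$
This holds for $j=0$. If $|f-g_{j-1}|<\gamma$, it is immediate. Otherwise the step of length $w2^{-j}$ is toward $f$, so $|f-g_j|\le\max\{w2^{-j},|f-g_{j-1}|-w2^{-j}\}$, and the claim follows by induction. At a bad point, $|f-g_J|\le|f-h|+w\le2w+e$. Clipping does not increase $|f-g_J|$, and integration gives the lemma. ∎

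### 4.2. Locatable Noise

For a general noise class there is no loss function at hand to minimize. We compare candidates on sets determined by pairs of them, in the spirit of Yatracos [22]. On the sets that matter the target is nearly constant, so Definition 2 applies.

**THEOREM 10.** *Suppose $k\ge1/\varepsilon$ and $T$ satisfy Definition 2 for $\mathscr D$ and $\varepsilon$. Then every class $F$ with $\operatorname{fat}_F(1/(4k))<\infty$ can be $(5\varepsilon,\delta)$-learned with noise $\mathscr D$ from*
$$O\Big(k^5\ln^3k\,\big(\operatorname{fat}_F(1/(4k))+\ln(2/\delta)\big)\Big)$$
*examples.*

*Proof.* Put
$$\gamma=\frac1{4k},\qquad q=\frac{\varepsilon}{50k^2},\qquad d=\operatorname{fat}_F(\gamma)+\lceil\ln(2/\delta)\rceil.$$
Let $J$ be the least integer with $18k2^{-J}\le q/(16k)$, so that $2^J=O(k^5)$. Apply Lemma 9 with $h=0$ and $w=1$, and round all the functions in $G$ down to multiples of $\gamma$. Each now takes at most $5k$ values. An error exceeding $1/k$ after rounding must have exceeded $3\gamma$ before. So by Markov's inequality, with probability at least $1-\delta/2$, some $g^*\in G$ satisfies
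$$P\{|f-g^*|>1/k\}\le\frac{9\cdot2^{-J}}{2\gamma}\le\frac q{16k}.\tag{3}$$
Condition on such a set $G$.

A *cell* is a set $\{x:g(x)=u,\ g'(x)=v\}$, where $g,g'\in G$ and $u,v$ are multiples of $\gamma$ in $[0,1]$. There are at most $M=25k^2|G|^2$ cells. Let $\ell$ be the least odd integer exceeding $8\ln(8M/\delta)$, and take $n=\lceil k\ell/q\rceil$ new examples.

Call a cell *heavy* if it contains at least $qn$ of these examples. For each heavy cell $C$, split its first $k\ell$ labels into $\ell$ groups of $k$, apply $T$ to each group, and let $T_C$ be the median of the results. Call $g$ *consistent* if $|T_C-u|\le\varepsilon$ for every heavy cell of the form $C=\{g=u,\ g'=v\}$. The algorithm returns a consistent function if there is one.

By the Chernoff bounds, except with probability $Me^{-\ell/6}$, every cell of probability at least $2q$ is heavy and every heavy cell has probability at least $q/2$.

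Consider a cell $C=\{g^*=u,\ g'=v\}$ with $P(C)\ge q/2$. Given which examples fall in $C$, their inputs are independent with distribution $P(\cdot\mid C)$. By (3), with probability at least $7/8$, all $k$ inputs of a group satisfy $|f(x)-u|\le1/k$. Given that event, the labels of the group are distributed as in Definition 2, with $t=u$. Each group's estimate is therefore within $\varepsilon$ of $u$ with probability at least $3/4$. By Hoeffding's inequality, the probability that $C$ is heavy and $|T_C-u|>\varepsilon$ is at most $e^{-\ell/8}$.

All these exceptional events together have probability at most $2Me^{-\ell/8}\le\delta/4$. Outside them, $g^*$ is consistent. Let $g$ be any consistent function. On every heavy cell $\{g=u,\ g^*=v\}$ we have $|u-v|\le2\varepsilon$. The remaining cells of this pair have total probability at most $25k^2\cdot2q=\varepsilon$. Hence $\int|g-g^*|\,dP\le3\varepsilon$, and (3) gives $\mathbf{er}_{P,f}(g)<5\varepsilon$.

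Since $\ell=O(dJ^3)$ and $J=O(\ln k)$, the number of examples is as stated. ∎

Theorem 10 and inequality (2) prove that the conditions of Theorem 4 are sufficient, for every noise class.

### 4.3. Noise of Finite Variance

With a variance bound, a much smaller sample suffices. The noise may even depend on $x$.

**THEOREM 11.** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon,\delta<1$, $0<\theta\le1/2$, and $\operatorname{fat}_F((1-\theta)\varepsilon)<\infty$. Suppose the examples are independent copies of $(x,y)$, where $x\sim P$, $\mathbf E[y\mid x]=f(x)$ for some $f\in F$, and $\operatorname{Var}(y\mid x)\le\sigma^2$. There is an algorithm that, given*
$$C\,(1+\sigma^2)\,\frac{\ln^3(1/\theta)}{\theta}\cdot\frac{\operatorname{fat}_F((1-\theta)\varepsilon)+\ln(2/\delta)}{\varepsilon^2}$$
*examples, has error less than $\varepsilon$ with probability more than $1-\delta$.*

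The algorithm alternates Lemma 9 with the following aggregation step. Its second-order multiplicative update and averaged predictions follow [10, 20], and the polynomial $1+z+z^2/2$ comes from Catoni [9]. The statistic $(y-h)\psi(g-h)$ is a smoothed form of the one used by Baraud and Maillard [6].

**LEMMA 12.** *Let the examples be as in Theorem 11. Let $G$ be a finite set of $[0,1]$-valued functions, $0<a\le1$, and $u>0$. Put $V=1+\sigma^2$ and*
$$\kappa=\frac{3V(\ln|G|+2u)}{an}.$$
*For each of the following inequalities, there is an algorithm that uses $n$ examples and returns a function $h:X\to[0,1]$ satisfying it with probability at least $1-2e^{-u}$:*
$$\mathbf{er}_{P,f}(h)-a\le3\min_{g\in G}\Delta_a(g)+2\kappa,\tag{4}$$
$$\Delta_{4a}(h)\le2\min_{g\in G}\Delta_a(g)+\kappa.\tag{5}$$

*Proof.* Let $\psi:\mathbb R\to[-1,1]$ be continuous, odd, and nondecreasing, and let $\lambda=a/(3V)$. Start with weights $w_1(g)=1/|G|$. At time $t$, define $h_t(x)$ as the least solution in $[0,1]$ of
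$$\sum_{g\in G}w_t(g)\,\psi(g(x)-h_t(x))=0.\tag{6}$$
A solution exists by the intermediate value theorem. On seeing $(x_t,y_t)$, put, for each $g$,
$$z=\lambda(y_t-h_t(x_t))\,\psi(g(x_t)-h_t(x_t)),\qquad v=\lambda^2V\psi^2(g(x_t)-h_t(x_t)),$$
and set
$$w_{t+1}(g)=w_t(g)\,\frac{1+z+z^2/2}{1+v}.$$
The weights remain positive. The algorithm returns $h=\frac1n\sum_{t=1}^nh_t$.

Condition on the past and on $x_t$, and write $\xi=\mathbf Ez$. Then $|\xi|\le1/3$ and $\mathbf Ez^2\le v\le1/9$. Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we obtain
$$\mathbf E\frac{w_{t+1}(g)}{w_t(g)}\le\frac{1+\xi+v/2}{1+v}\le1+\xi,\tag{7}$$
$$\mathbf E\frac{w_t(g)}{w_{t+1}(g)}\le(1-\xi+v/2)(1+v)\le1-\xi+3v.\tag{8}$$
By (6) and (7), the total weight is a supermartingale. It therefore ends at most $e^u$ with probability at least $1-e^{-u}$.

Fix $g\in G$ minimizing $\Delta_a$, and let
$$A_t=\int\big[(f-h_t)\psi(g-h_t)-a\psi^2(g-h_t)\big]\,dP.$$
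The average over $x_t$ of the right side of (8) is $1-\lambda A_t\le e^{-\lambda A_t}$. Hence $\exp(\lambda\sum_tA_t)\,w_1(g)/w_{n+1}(g)$ has expectation at most $1$, and it too is at most $e^u$ with probability at least $1-e^{-u}$. When both events occur,
$$\frac1n\sum_{t=1}^nA_t\le\frac{\ln|G|+2u}{\lambda n}=\kappa.\tag{9}$$

It remains to choose $\psi$. Write $r=f-h_t$ and $s=g-h_t$, so that $r-s=f-g$.

For (4), let $\psi(s)$ be $s/(2a)$ clipped to $[-1,1]$. We claim that
$$2\big(r\psi(s)-a\psi^2(s)\big)\ge|r|-a-3(|r-s|-a)_+.\tag{10}$$
Moving $r$ to the nearest point of $[s-a,s+a]$ reduces the claim to the case $|r-s|\le a$. In that case, if $|s|\le2a$, the left side is
$$\frac{r^2-(r-s)^2}{2a}\ge\frac{r^2-a^2}{2a}\ge|r|-a.$$
If $|s|>2a$, then $r$ has the sign of $s$ and $|r|>a$, so the left side is $2(|r|-a)\ge|r|-a$.

For (5), let $\psi(s)=\operatorname{sgn}(s)\min\{1,(|s|/a-2)_+\}$. We claim that
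$$r\psi(s)-a\psi^2(s)\ge(|r|-4a)_+-2(|r-s|-a)_+.\tag{11}$$
Again we may assume that $|r-s|\le a$. If $\psi(s)\ne0$, then $r$ has the sign of $s$ and $|r|>a$. So the left side is always nonnegative. If $|r|\ge4a$, then $|\psi(s)|=1$ and the left side equals $|r|-a$.

Integrate (10) or (11), average over $t$, and apply (9). Convexity in $h$ gives (4) or (5). ∎

*Proof (of Theorem 11).* Put $\gamma=(1-\theta)\varepsilon$, $V=1+\sigma^2$, $d=\operatorname{fat}_F(\gamma)+\lceil\ln(2/\delta)\rceil$, and
$$a_i=16^i\gamma,\qquad J_i=6i+\lceil\log(1/\theta)\rceil+14,\qquad n_i=\left\lceil\frac{42000\,VdJ_i^3}{4^i\theta\gamma^2}\right\rceil.$$
Let $i_0$ be the largest $i$ with $a_i\le1$, and let $h^{(i_0+1)}=0$.

For $i=i_0,\dots,0$, carry out two steps, each with new examples. First apply Lemma 9 with $h=h^{(i+1)}$, $w=4a_{i+1}$, and $J=J_i$. Then apply Lemma 12 to the resulting set, with $a=a_i$, $u=dJ_i$, and $n=n_i$, to obtain $h^{(i)}$. Use (5) when $i\ge1$ and (4) when $i=0$. The output is $h^{(0)}$.

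The probability that some step fails is at most $\sum_i3e^{-dJ_i}<e^{-d}<\delta$. Suppose that none fails. Let $E_i=\Delta_{4a_i}(h^{(i)})$ for $i\ge1$, and let $E_0=\mathbf{er}_{P,f}(h^{(0)})-\gamma$. Then $E_{i_0+1}=0$. Since $\Delta_{a_i}\le\Delta_\gamma$, the two lemmas give
$$E_i\le3E_{i+1}+108\,a_{i+1}2^{-J_i}+\frac{4620\,VdJ_i^3}{a_in_i}\le3E_{i+1}+\frac29\,4^{-i}\theta\varepsilon.$$
Therefore $E_0\le\frac29\theta\varepsilon\sum_{i\ge0}(3/4)^i<\theta\varepsilon$, and the error is less than $\varepsilon$.

For $i\le i_0$ we have $256^i\le\gamma^{-2}$, and so $2^{J_i}=O(4^{-i}/(\theta\gamma^2))$. Stage $i$ thus uses $O(VdJ_i^34^{-i}/(\theta\gamma^2))$ examples. The theorem follows from $\gamma\ge\varepsilon/2$ and $\sum_iJ_i^34^{-i}=O(\ln^3(1/\theta))$. ∎

*Proof (of Corollary 6).* For sufficiency, take $\theta=1/2$ in Theorem 11. Given $m$ examples, run the algorithm with $\varepsilon=\delta=1/j$ and $\sigma=j$, for the largest integer $j\ge2$ whose sample bound is at most $m$. This single algorithm serves for all parameters. Its sample size is polynomial when $\operatorname{fat}_F$ is polynomially bounded.

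For necessity, apply (2) to $\{D\}$, where $D$ is the distinguished member. Having a density gives $\pi_D\to0$. For the second assertion, note that
$$L_D(\eta)\le(\ln p(\eta))_++\ln\frac1{D(I(\eta))}.$$
The mean of the last term is the entropy of $\lfloor\eta\rfloor$, which is finite because $\eta$ has finite variance. So $L_D$ has a finite moment of order $\min(c,1)$, and $\pi_D$ decays polynomially. ∎

For known noise, the same rate holds with no moment assumption.

**COROLLARY 13.** *For every distribution $D$ and every $0<\theta\le1/2$, there is a constant $C_{D,\theta}$ such that any class $F$ can be $(\varepsilon,\delta)$-learned with noise $\{D\}$ from*
$$C_{D,\theta}\,\frac{\operatorname{fat}_F((1-\theta)\varepsilon)+\ln(2/\delta)}{\varepsilon^2}$$
*examples, whenever this number is finite.*

*Proof.* Choose $0<\omega\le\sqrt\theta$ with $|\phi_D(\omega)|\ge1/2$. Replace each label $y$ by $\omega^{-1}\operatorname{Im}(e^{i\omega y}/\phi_D(\omega))$. The new label is bounded by $2/\omega$. Its conditional mean is $\Phi(f(x))$, where $\Phi(t)=\omega^{-1}\sin\omega t$.

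On $[0,1]$ we have $1-\theta/2\le\Phi'\le1$, so $\operatorname{fat}_{\Phi\circ F}\le\operatorname{fat}_F$. Apply Theorem 11 to $\Phi\circ F$ with accuracy $(1-\theta/2)\varepsilon$ and parameter $\theta/2$, noting that $(1-\theta/2)^2\ge1-\theta$. If it succeeds with output $h$, then $\Phi^{-1}(\min\{h,\Phi(1)\})$ has error less than $\varepsilon$. ∎

## 5. NECESSITY OF THE CONDITIONS

### 5.1. Locatability

One function class detects whether the noise is locatable. Let $\mathrm{Lip}$ be the class of 1-Lipschitz functions from $[0,1]$ to $[0,1]$. Any two points of a $\gamma$-shattered set are at least $2\gamma$ apart, so $\operatorname{fat}_{\mathrm{Lip}}(\gamma)\le1+1/(2\gamma)$. By the next lemma, (A) therefore implies locatability, and (B) implies polynomial locatability.

**LEMMA 14.** *If $\mathrm{Lip}$ can be $(\varepsilon/2,1/16)$-learned from $m\ge1$ examples with noise $\mathscr D$, then Definition 2 is satisfied with $k=\max\{16m^2,\lceil2/\varepsilon\rceil\}$.*

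*Proof.* Let $N=8m^2$, and let $P$ be uniform on $\{1/N,2/N,\dots,1\}$. Given $y_1,\dots,y_k$, draw $x_1,\dots,x_m$ independently from $P$. Run the learning algorithm on $(x_1,y_1),\dots,(x_m,y_m)$ to obtain $h$, and return $T=\int h\,dP$.

Fix $D,t,\nu$ as in Definition 2. Choose a random function $f$ whose values on the grid are independent with distribution $\nu$. These values differ by at most $2/k\le1/N$, so $f$ extends to a member of $\mathrm{Lip}$. On genuine examples of $f$, with probability more than $15/16$ we would have
$$|T-t|\le\mathbf{er}_{P,f}(h)+1/k<\varepsilon.$$
Given distinct inputs, the genuine labels are independent with distribution $\nu*D$, just as the $y_i$ are. The inputs fail to be distinct with probability at most $m^2/(2N)=1/16$. Hence $\Pr(|T-t|>\varepsilon)\le1/8$. ∎

### 5.2. The Peak Function

An example in [8, Section 6] writes the name of a function into the low-order bits of its values. We do the same with random offsets, which remain legible whenever the noise falls in a small set. Behind this is the classical fact that a singular measure is mutually singular with almost all of its translates (see Wiener and Young [19]).

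**LEMMA 15.** *Let $\mu$ be a finite measure and $0<\gamma\le1/4$. Let $S$ be a Borel set that meets each interval $I(y)$ in Lebesgue measure at most $\rho$. Let $B$ be a countable family of subsets of a countable set $X$. Then there are functions*
$$f_b=t_b+3\gamma1_b\quad(b\in B),\qquad t_b\in[0,\gamma],$$
*and a Borel set $W$ with the following properties.*

(a) *$\mu(W)\le6|B|^2\rho\,\mu(\mathbb R)/\gamma$. If $\rho=0$, then $\mu(W)=0$ even when $B$ is infinite.*

(b) *There is an algorithm that, whenever $D(S)\ge\beta$ and $D(W)\le\beta/4$, identifies $b$ from $n$ examples of $f_b$ with noise $D$, except with probability $2e^{-n\beta/12}$. This holds for every choice of inputs.*

*Proof.* Choose the $t_b$ independently and uniformly from $[0,\gamma]$. Let $W$ be the set of $\eta$ such that
$$\eta+a+t_b-t_{b'}\in S\quad\text{for some }b\ne b'\text{ and some }a\in\{0,3\gamma,-3\gamma\}.$$
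For fixed $\eta,a,b,b'$, and $t_{b'}$, the left side is uniform on an interval of length $\gamma$. It therefore lies in $S$ with probability at most $2\rho/\gamma$. By a union bound and Fubini's theorem, the mean of $\mu(W)$ satisfies the bound in (a). Fix offsets for which that bound holds.

Let an example $(x,y)$ vote for every $b'$ with $y-f_{b'}(x)\in S$. The algorithm returns the index with strictly the most votes, or a fixed index if there is none. The true index receives a vote whenever $\eta\in S$. Any other index can receive a vote only when $\eta\in W$. By the Chernoff bounds, except with probability $e^{-n\beta/8}+e^{-n\beta/12}$, more than $n\beta/2$ of the noise values lie in $S$ and fewer than $n\beta/2$ lie in $W$. ∎

The functions $f_b$ take values in $[0,4\gamma]$. They $\gamma$-shatter every set that $B$ shatters, with all thresholds equal to $2\gamma$.

**THEOREM 16.** (a) *If $\mathscr D$ is dominated and $\pi_{\mathscr D}$ does not tend to zero, then some class $F$ with $\operatorname{fat}_F(1/4)=\infty$ is small-sample learnable with noise $\mathscr D$.*

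(b) *If $\mathscr D$ is enveloped and there is no $c>0$ with $\pi_{\mathscr D}(\tau)=O(\tau^{-c})$, then some class whose fat-shattering function is not polynomially bounded is small-sample learnable with noise $\mathscr D$.*

*Proof.* Let $\mu$ be the dominating measure or the envelope. Outside $S_\mu$, every $D\in\mathscr D$ is absolutely continuous with respect to Lebesgue measure, so
$$D(S_D\setminus S_\mu)=0.\tag{12}$$

(a) Here $\beta=\inf_{D\in\mathscr D}D(S_D)>0$. Apply Lemma 15 with $S=S_\mu$, $\rho=0$, $\gamma=1/4$, $X=\mathbb N$, and $B$ the family of finite subsets of $\mathbb N$. Every $D\in\mathscr D$ has $D(S)\ge\beta$, by (12), and $D(W)=0$. The class $F=\{f_b:b\in B\}$ has $\operatorname{fat}_F(1/4)=\infty$, and its members are identified exactly from $O(\beta^{-1}\ln(2/\delta))$ examples.

(b) Let $M=\mu(\mathbb R)$, and for $\tau>0$ let $S(\tau)=\{L_\mu>\tau\}$. By Markov's inequality, $S(\tau)$ meets each $I(y)$ in Lebesgue measure at most $e^{-\tau}$. We claim that
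$$D(S(\tau))\ge\pi_{\mathscr D}(2\tau)-Me^{-\tau}\qquad\text{for all }D\in\mathscr D.\tag{13}$$
The intervals $I(y)$ with $D(I(y))<e^{-\tau}\mu(I(y))$ have total $D$-measure at most $Me^{-\tau}$. Consider the points $y$ outside these intervals with $L_D(y)>2\tau$. Those in $S_D$ belong to $S(\tau)$, apart from a $D$-null set, by (12). Almost all the others satisfy
$$p_\mu(y)\ge p_D(y)>e^{2\tau}D(I(y))\ge e^\tau\mu(I(y)),$$
and so also belong to $S(\tau)$. This proves (13).

For each $j\in\mathbb N$, the function $\tau^{1/j}\pi_{\mathscr D}(2\tau)$ is unbounded. We can therefore choose $\tau_j$ so that $\gamma_j=\tau_j^{-1/j}$ satisfies
$$\pi_{\mathscr D}(2\tau_j)\ge2\gamma_j,\qquad\gamma_j\le2^{-j-2},\qquad24M(2/e)^{\tau_j}\le\gamma_j^2.$$
By (13), $D(S(\tau_j))\ge\gamma_j$ for all $D\in\mathscr D$.

Take disjoint sets $X_j$ with $|X_j|=\lfloor\tau_j/2\rfloor$. Apply Lemma 15 with $S=S(\tau_j)$, $\rho=e^{-\tau_j}$, $\gamma=\gamma_j$, and $B$ the family of all subsets of $X_j$. This gives a class $F_j$ on $X_j$ and a set $W_j$ with
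$$D(W_j)\le\mu(W_j)\le6M(2/e)^{\tau_j}/\gamma_j\le\gamma_j/4.$$
So Lemma 15(b) applies with $\beta=\gamma_j$.

Let $F$ consist of the functions on $\bigcup_jX_j$ whose restriction to each $X_j$ lies in $F_j$. Then $\operatorname{fat}_F(\gamma_j)\ge\lfloor\gamma_j^{-j}/2\rfloor$ for every $j$, so $\operatorname{fat}_F$ is not polynomially bounded.

To learn $F$, run the algorithm of Lemma 15 separately on each $X_j$. Fix $\varepsilon$, and put $K=\log(3/\varepsilon)$. The pointwise error on $X_j$ never exceeds $4\gamma_j$, so the sets with $4\gamma_j\le\varepsilon/3$ contribute at most $\varepsilon/3$ to the error. At most $K$ sets remain. Among them, those with $P(X_j)<\varepsilon/(3K)$ contribute at most $\varepsilon/3$.

Each of the other sets receives at least $m\varepsilon/(6K)$ of the $m$ examples, except with probability $e^{-m\varepsilon/(24K)}$, and has $\gamma_j>\varepsilon/12$. The target is therefore identified on all of them, except with probability
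$$3K\exp\left(-\frac{m\varepsilon^2}{864K}\right).$$
This is less than $\delta$ for some $m$ polynomial in $1/\varepsilon$ and $\ln(1/\delta)$. ∎

Lemma 14 and Theorem 16 complete the proof of Theorem 4.

## 6. DISCUSSION

Our bounds determine the best attainable accuracy for every function class. Let $\gamma^*=\inf\{\gamma:\operatorname{fat}_F(\gamma)<\infty\}$, and let the noise be any single absolutely continuous distribution. By Corollary 13, every accuracy $\varepsilon>\gamma^*$ is attainable from a finite sample. By Theorem 7, no accuracy $\varepsilon<\gamma^*$ is attainable with $\delta\le1/2$. This closes the gap between scales noted in [8].

For a bounded density with finite variance, $L_D$ is integrable. The bound of Theorem 7 is then linear in $d$, whereas the bound in [8] is of order $d/\ln d$. For unbounded densities, slower growth does occur.

**EXAMPLE (A single peak).** Let $\eta=\pm e^{1-Z}$, with a fair sign independent of $Z\ge1$. First suppose that $\Pr(Z>z)=z^{-c}$, where $0<c<1$. A change of variables gives $L_D(\eta)=Z+O(\ln(eZ))$, so $\pi_D(\tau)$ has order $\tau^{-c}$. By Theorem 7, every class with $\operatorname{fat}_F(1/4)\ge d$ needs $\Omega(d^c)$ examples for accuracy $1/8$. Conversely, apply Lemma 15 with $\mu=D$, $S=\{L_D>2d\}$, $\gamma=1/4$, and all subsets of $d$ points. For large $d$, this gives such a class that is identified from $O(d^c)$ examples at any fixed confidence. So Theorem 7 is tight for this noise.

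Now suppose instead that $\Pr(Z>z)=1/(1+\ln z)$. Then $\pi_D(\tau)$ has order $1/\ln\tau$, so (A) holds and (B) fails. This noise is bounded and symmetric and has a density. Of the hypotheses in [8], it lacks only bounded variation. ∎

The next example shows that, for $\sigma\ge1$ and fixed $\delta\le1/4$, Theorem 11 is optimal apart from the factor $\ln^3(1/\theta)$.

**EXAMPLE (Gaussian noise).** Let $\varepsilon\le1/64$ and $0<\theta\le1/2$. Let $F$ consist of all functions on $\mathbb N$ with values $1/2\pm32\varepsilon$ on $\{1,\dots,d\}$ and values $1/2\pm(1-2\theta)\varepsilon$ elsewhere. Then $\operatorname{fat}_F((1-\theta)\varepsilon)=d$. Suppose an algorithm $(\varepsilon,1/4)$-learns $F$ from $m$ examples with gaussian noise of variance $\sigma^2$.

Let $P$ spread mass $\theta$ evenly over the first $d$ points and mass $1-\theta$ evenly over $N$ others, and choose all the signs at random. At most $m$ of the $N$ points are seen, and $(1-\theta)(1-2\theta)>1-4\theta$. By Hoeffding's inequality, with probability tending to one as $N\to\infty$, these points contribute more than $(1-4\theta)\varepsilon$ to the error. Each wrong sign of $h-1/2$ among the first $d$ points contributes at least $32\varepsilon\theta/d$. So, for large $N$, fewer than $d/8$ of these signs are wrong with probability at least $1/2$.

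If the labels at the first $d$ points were centered at $1/2$ instead, that event would have probability at most $e^{-9d/32}$. The relative entropy between the two experiments is $512m\theta\varepsilon^2/\sigma^2$. The data-processing inequality gives
$$\frac{512m\theta\varepsilon^2}{\sigma^2}\ge\frac{9d}{64}-\ln2.$$
Hence $m=\Omega(\sigma^2d/(\theta\varepsilon^2))$ for $d\ge10$. ∎

Two questions remain open. We have proved the necessity of the conditions on $\pi_{\mathscr D}$ only for dominated and enveloped classes, respectively, and we do not know the exact conditions beyond those cases. We also do not know the best power of $\ln(1/\theta)$ in Theorem 11, or its best form as $\sigma\to0$.
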